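\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{The}{Theorem}[section]
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Cor}[The]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[The]{Definition}
\newtheorem{Exa}[The]{Example}
\newtheorem{Rem}[The]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Moment Criteria for Operator Regular Variation and Operator-Stable Limits of Tame Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a random vector tame if it is the image, under a closed-form map, of a vector with a closed-form density. Here closed form means definable in the Pfaffian closure of $\R_{\rm an}$. For a tame vector not concentrated on a hyperplane, we prove that sums of independent copies converge under affine normalization to a full-dimensional law if and only if some moment of positive order is finite. We also prove that a tame vector is operator regularly varying with a full limiting measure if and only if every nonzero linear combination of its components has a positive, finite tail index. The exponents constructed have real eigenvalues determined by the moments, and may have Jordan blocks. For rational densities, and more generally for sums of products of real powers and logarithms of globally subanalytic functions, a moment of positive order is always finite and the sums can be normalized in one fixed basis by factors $(n\log^k n)^{1/\gamma}$. We compute these factors for a family of generalized Liouville distributions.
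\end{abstract}

\section{Introduction}
\label{S1}

A random vector $X$ in $\R^d$ can have much heavier tails in some directions than in others, and a scalar normalization then retains only the heaviest directions. Operator scaling is meant to retain all of them. For the tails, one seeks invertible matrices $A(t)$ such that
\begin{equation}
\label{RV}
t\,\PP(A(t)X\in\cdot\,)\to\mu,\qquad t\to\infty,
\end{equation}
where $\mu$ is finite away from the origin and is not carried by a proper subspace. For the sum $S_n$ of $n$ independent copies of $X$, one seeks matrices $A_n$ and vectors $c_n$ such that
\begin{equation}
\label{CLT}
A_nS_n-c_n\Rightarrow Y,
\end{equation}
where $Y$ is \emph{full}, that is, not concentrated on an affine hyperplane.

The limits in \eqref{CLT} are the operator-stable laws of Sharpe \cite{Sharpe}. Their domains of attraction were characterized by Hahn and Klass \cite{HK80,HK85} and by Meerschaert \cite{M93}; see also \cite{Griffin,MS01}. These characterizations are themselves limit relations, to be verified uniformly over all directions or after the matrices have been found. For a model specified by its density, the main tool is the theorem of de Haan and Resnick \cite{HR}. Li extended it to scalings $t^E$ with $E$ positive definite \cite{Li23}, and to diagonal scalings with slowly varying factors \cite{Li25}, and applied it to multivariate Liouville distributions. To use it, one must supply the scaling and prove locally uniform convergence of the rescaled density, and the resulting limit is absolutely continuous. Simple densities already escape this method. For
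\begin{equation}
\label{simple}
f(x_1,x_2)=(1+x_1)^{-1}(1+x_1+x_2)^{-2},\qquad x_1,x_2>0,
\end{equation}
the coordinates have scales $t$ and $t\log t$, and the full limit lives on the two axes.

The goal of this paper is to show that, for densities in closed form, neither a scaling nor a limit has to be supplied. We work with the tame vectors of Definition \ref{tame}. For a full tame $X$, \eqref{CLT} is achievable exactly when $\EE|X|^\epsilon<\infty$ for some $\epsilon>0$, and the limit is Gaussian exactly when all moments of order below $2$ are finite (Theorem \ref{sums}). A tame $X$ is operator regularly varying with a full limit exactly when all its nonzero linear combinations have positive, finite tail indices (Theorem \ref{tails}). For the smaller class of power type, which contains all rational densities, the scaling is explicit (Theorem \ref{explicit}).

The main difficulty is to control all directions at once, since the relevant directions can move with $t$. We encode them in a decreasing family of convex bodies and scale by their John ellipsoids. A single finite moment bounds the volumes from below, and tameness then makes these volumes regularly varying. Because the bodies are nested, this scalar information forces regular variation of the whole matrix. Section \ref{S2} contains an auxiliary result on integration, Section \ref{S3} the two criteria, and Section \ref{S4} the explicit scalings.

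Throughout, $|\cdot|$ is the Euclidean norm, $\mathbb B$ is its closed unit ball, and $A^*$ is the transpose of $A$. We write $u\asymp v$ if $u/v$ eventually lies between two positive constants. Convergence of measures as in \eqref{RV} means convergence of the integrals of all bounded continuous functions that vanish near $0$, to a measure on $\R^d\setminus\{0\}$ that is finite outside each neighborhood of $0$. Such a measure is called full if it is not carried by a proper linear subspace.

\section{Distributions with closed-form densities}
\label{S2}

A set or function is \emph{subanalytic} (always in the global sense) if it is definable in $\R_{\rm an}$, the real field with restricted analytic functions. The unqualified word \emph{definable} refers to the Pfaffian closure of $\R_{\rm an}$ \cite{Sp}, with real parameters. Polynomials, $\exp$, $\log$ and real powers are definable. Definability is preserved by algebraic operations, composition, inversion, definition by cases, differentiation, suprema and limits in some of the variables, and antiderivatives of continuous functions of one variable.

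This structure is o-minimal: its subsets of $\R$ are finite unions of points and intervals. We use the standard consequences \cite{DM}, including cell decomposition, definable choice and dimension theory. In particular, a definable function of one variable is piecewise $C^k$ and monotone, and so has a limit in $[-\infty,\infty]$ at infinity. Also, the finite members of a definable family of sets have bounded cardinality.

\begin{Def}
\label{tame}
A random vector $X$ in $\R^d$ is \emph{tame} if it has the law of $\Phi(Z)$, where $Z$ has a definable density on some $\R^m$ and $\Phi:\R^m\to\R^d$ is definable.
\end{Def}

Examples are Liouville and elliptical distributions with definable driving functions, skew-$t$ distributions, and Gaussian or $t$ copulas with Pareto or lognormal margins. Margins of tame vectors are tame, as are sums and componentwise products of independent tame vectors.

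We need to know that expectations of definable functions of a tame vector do not oscillate. For subanalytic data this follows from exact integration \cite{CLR,CM}. For the larger class we use an approximation with small relative error; compare the approximations of volumes in \cite{KM}. The proof adapts the finite-rank arguments for Hardy fields in \cite{Ros,LMS}, together with Borel's growth lemma.

\begin{Lem}
\label{jets}
Let $f:\R^m\times\R\to\R$ be definable. There is an $n$ such that, for every $K$, some subanalytic set $\mathcal Z\subseteq\R^{K+1}$ of dimension at most $n$ contains $(f,\partial_yf,\dots,\partial_y^Kf)(x,y)$ for every $x$ and all but finitely many $y$.
\end{Lem}

\begin{proof}
By the theorem of Lion and Speissegger \cite[Main Theorem and Corollary 1]{LS}, every definable set is a coordinate projection of a finite union of sets $V\cap W\subseteq\R^n$ of the following kind. The set $V$ is subanalytic, and $W$ is a definable embedded integral manifold of a subanalytic $C^1$ distribution $\mathcal D$ on a subanalytic $C^2$ manifold $M$. Apply this to the graph of $f$, and write the coordinates as $(x,y,z,w)$, so that $z=f(x,y)$ on each $V\cap W$.

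For a cell $S\subseteq V\cap M$, put $\mathcal D_S=\mathcal D\cap TS\cap\ker dx$. Partition $V\cap M$ into finitely many analytic subanalytic cells on which $\mathcal D_S$ is analytic of constant dimension, and on which $dy|_{\mathcal D_S}$ vanishes either everywhere or nowhere. This is possible by cell decomposition, repeated on the cells of lower dimension. In the second case, let $\xi$ be the shortest vector in $\mathcal D_S$ with $dy(\xi)=1$. It is an analytic subanalytic vector field on $S$.

An integral curve of $\xi$ starting at $P\in S\cap W$ is tangent to $\mathcal D$. By uniqueness for ordinary differential equations, it stays in $W$ for a short time. Along it, $x$ is constant, $y$ has unit speed, and $z=f(x,y)$. Hence $\partial_y^kf(x,y)=(\xi^kz)(P)$ for all $k$. Let $\mathcal Z$ be the union of the images of these cells under $(z,\xi z,\dots,\xi^Kz)$.

Finally, fix $x$. Definable choice lifts the graph of $f(x,\cdot)$ to a curve parametrized by $y$ which, off finitely many points, is $C^1$ and lies locally in one $S\cap W$. Its velocity belongs to $\mathcal D_S$ and has $dy=1$. So $S$ is a cell of the second kind, and the lemma follows.
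\end{proof}

\begin{Lem}
\label{tower}
Suppose that along a sequence in $\R^K$ every coordinate $z_k$ tends to $\infty$, and $\log z_{k+1}/\log z_k\to0$ for $k<K$. Then the sequence eventually avoids any given subanalytic set of dimension less than $K$.
\end{Lem}

\begin{proof}
We first claim that every subanalytic $h:\R^K\to\R$ eventually satisfies $|h(z)|\le z_1^N$ for some $N$. By uniform polynomial boundedness \cite[Section 5]{DM}, there are $N$ and a subanalytic $\rho$ such that this holds whenever $z_1>\rho(z_2,\dots,z_K)$. If $K=1$, then $\rho$ is constant. Otherwise, induction gives $\rho\le z_2^{N'}<z_1$ eventually.

A subanalytic set of dimension less than $K$ is covered by finitely many graphs $z_1=h(z_2,\dots,z_K)$ and a cylinder over a set of dimension less than $K-1$. The sequence leaves the graphs by the claim, and the cylinder by induction.
\end{proof}

\begin{Pro}
\label{approx}
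Let $f:\R^m\times\R^l\to[0,\infty]$ be definable and $I(x)=\int f(x,y)\,dy$. For each $\epsilon\in(0,1)$ there is a definable $F:\R^m\to[0,\infty]$ with $(1-\epsilon)I\le F\le I$.
\end{Pro}

\begin{proof}
By Tonelli's theorem and iteration, we may take $l=1$. The set of $x$ for which $f(x,\cdot)=\infty$ on an interval is definable, so we may also take $f$ finite. Choose $n$ and $\mathcal Z$ from Lemma \ref{jets}, with $K=n+2$. Where $f>0$, define
\[
a_0=1/f,\qquad a_{k+1}=\frac{\partial_ya_k}{f\,a_k},\quad 0\le k<K,
\]
with $a_{k+1}=0$ where the formula has no meaning.

For each $x$, remove a finite set of points, definable in $x$, so that each remaining interval is of one of two kinds. Either $f=0$ on it, or $f$ is positive and $C^{K+1}$, its $K$-jet lies in $\mathcal Z$, and every $a_k$ and $\partial_ya_k$ has constant sign (possibly zero). The number of intervals is at most some $L$ independent of $x$. Call a compact subinterval $J$ of an interval of the second kind \emph{regular}, and put $m(J)=\int_Jf\,dy$.

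Let $u_0=y$ and $u_k=\log|a_{k-1}|$. If $a_k\ne0$ on $J$, then $du_k=a_kf\,dy$ there. Writing $\Delta_J$ for the increment over $J$, we see that the definable quantity
\[
\ell(J)=\max_{k:\ a_k\ne0\text{ on }J}\ \frac{|\Delta_Ju_k|}{\max_J|a_k|}
\]
is at most $m(J)$. Fix $\delta>0$, and call $J$ \emph{good} if $|\Delta_J\log|a_k||\le\delta$ for some nonzero $a_k$. For good $J$ we have $\ell(J)\ge e^{-\delta}m(J)$.

We claim that there is a $c\in(0,1)$, independent of $x$, such that every regular $J$ contains a good interval of mass at least $c\,m(J)$. Suppose instead that $(x_j,J_j)$ violates this with $c=1/j$. Parametrize $J_j$ by its normalized mass $s\in[0,1]$, and put $b_k=m(J_j)|a_k|$. Each $b_k$ is monotone. If $b_k\neq0$ and $k<K$, then $b_{k+1}=|(\log b_k)'|$, and therefore
\[
\int_{s_0}^{s_1}b_{k+1}\,ds\ge\delta\lfloor j(s_1-s_0)\rfloor .
\]
By induction no $b_k$ vanishes. By monotonicity, $b_1,\dots,b_K\to\infty$ uniformly on $[1/4,3/4]$ as $j\to\infty$. It follows that
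\[
\sum_{k=1}^{K-1}\int_{1/4}^{3/4}\frac{b_{k+1}}{(\log b_k)^2}\,ds
=\sum_{k=1}^{K-1}\Big|\Delta_{[1/4,3/4]}\frac1{\log b_k}\Big|\to0 .
\]
So for large $j$ there is an $s_j\in[1/4,3/4]$ at which $b_{k+1}\le(\log b_k)^2$ for all $1\le k<K$. The vector $(b_1,\dots,b_K)(s_j)$ is a scalar multiple of a fixed semialgebraic function of a point of $\mathcal Z$. It therefore lies in a fixed subanalytic set of dimension at most $n+1<K$. This contradicts Lemma \ref{tower} and proves the claim.

Apply the claim to a regular $J$, then to the at most two intervals left over, and so on. After $r$ rounds, fewer than $2^r$ good intervals with disjoint interiors cover all but a fraction $(1-c)^r$ of $m(J)$. Let $F(x)$ be the supremum of $\sum_i\ell(J_i)$ over families of at most $L2^r$ regular intervals with disjoint interiors. This function is definable. Exhausting each of the original intervals by regular ones gives
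\[
e^{-\delta}\big(1-(1-c)^r\big)I\le F\le I .
\]
Now take $\delta$ small and then $r$ large.
\end{proof}

\begin{Cor}
\label{limit}
If $X$ is tame and $\varphi(t,x)\ge0$ is definable, then $\EE\varphi(t,X)$ has a limit in $[0,\infty]$ as $t\to\infty$.
\end{Cor}

\begin{proof}
The expectation $I(t)$ is the integral of $\varphi(t,\Phi(z))$ against the density of $Z$. Proposition \ref{approx} gives $(1-\epsilon)\limsup I\le\lim F\le\liminf I$ for every $\epsilon$.
\end{proof}

\section{Operator regular variation of tame distributions}
\label{S3}

A measurable family of invertible matrices $A(t)$ is \emph{regularly varying with index $F$} if $A(st)A(t)^{-1}\to s^F=\exp(F\log s)$ for all $s>0$. The growth of such a family is described by the spectral decomposition theorem.

\begin{The}[Meerschaert and Scheffler {\cite[Section 4.3]{MS01}}]
\label{spectral}
If $B(t)$ is regularly varying with index $F$, then $a(\theta)=\lim\log|B(t)\theta|/\log t$ exists for every $\theta\ne0$. For every real $c$, the set $\{\theta:a(\theta)\le c\}\cup\{0\}$ is a subspace whose dimension is the number of eigenvalues of $F$ with real part at most $c$, counted with multiplicity.
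\end{The}

\begin{Def}
\label{ORV}
A vector $X$ is \emph{fully operator regularly varying with exponent $E$} if \eqref{RV} holds with $\mu$ full and $A(t)$ regularly varying with index $-E$, where all eigenvalues of $E$ have positive real part.
\end{Def}

Let $\alpha(\theta)=\sup\{r\ge0:\EE|\ip\theta X|^r<\infty\}$. The sets $\{\theta:\alpha(\theta)\ge c\}$ are nested subspaces. Define the \emph{tail indices} $0\le\alpha_1\le\dots\le\alpha_d\le\infty$ of $X$ by
\[
\#\{i:\alpha_i\ge c\}=\dim\{\theta:\alpha(\theta)\ge c\},\qquad c\in[0,\infty].
\]
Thus $\alpha_1>0$ means that $\EE|X|^\epsilon<\infty$ for some $\epsilon>0$.

Let $X$ be full, fix an integer $p\ge2$, and put
\begin{equation}
\label{q}
q(\theta)=\EE\min(|\ip\theta X|,1)^p .
\end{equation}
For $p=2$ this is the truncated moment used by Hahn and Klass \cite{HK80,HK85}. The function $q$ is continuous, even and nondecreasing along rays, and it is bounded away from zero outside each neighborhood of the origin. Moreover, $q^{1/p}$ is subadditive by Minkowski's inequality, and $q(s\theta)\le s^pq(\theta)$ for $s\ge1$.

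If $X$ is tame and $A(t)$ is definable, then by Corollary \ref{limit}
\[
Q_t(\theta):=t\,q(A(t)^*\theta)\to Q(\theta)\in[0,\infty].
\]

\begin{Def}
\label{scaling}
A definable family of invertible matrices $A(t)$, given for large $t$, is a \emph{$p$-scaling} of $X$ with exponent $E$ if
\begin{enumerate}
\item[(a)] $A(t)$ is regularly varying with index $-E$;
\item[(b)] $Q(\theta)\to0$ as $\theta\to0$;
\item[(c)] $Q(\theta)>0$ for every $\theta\ne0$.
\end{enumerate}
\end{Def}

If $|\theta-\theta'|\le\delta$, then $|Q_t(\theta)^{1/p}-Q_t(\theta')^{1/p}|\le\sum_iQ_t(\delta e_i)^{1/p}$, where $e_i$ are the coordinate vectors. So (b) implies that $Q$ is finite and continuous and that $Q_t\to Q$ locally uniformly. Comparing $Q_{st}$ with $Q_t$, we then obtain from (a) and (b) alone that
\begin{equation}
\label{Qscale}
Q(s^{E^*}\theta)=s\,Q(\theta),\qquad s>0 .
\end{equation}

The next result is the central step.

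\begin{Pro}
\label{exist}
A full tame vector with $\alpha_1>0$ has a $p$-scaling for every integer $p\ge2$.
\end{Pro}

\begin{proof}
Proposition \ref{approx} gives a definable $\tilde q$ with $q/2\le\tilde q\le q$. Let $C_t$ be the closed convex hull of $\{\pm\theta:t\tilde q(\theta)\le1\}$. By Carath\'eodory's theorem, $d+1$ points suffice in each convex combination. Hence the family $C_t$ is definable, and subadditivity of $q^{1/p}$ gives
\begin{equation}
\label{sandwich}
\{tq\le1\}\subseteq C_t\subseteq\{tq\le\kappa\},\qquad\kappa=2(d+1)^p .
\end{equation}
For large $t$, the $C_t$ are symmetric convex bodies that decrease with $t$. Write the ellipsoid of maximal volume in $C_t$ as $A(t)\mathbb B$, with $A(t)$ symmetric and positive definite. The matrix $A(t)$ is unique, hence definable. By John's theorem \cite{John},
\begin{equation}
\label{john}
A(t)\mathbb B\subseteq C_t\subseteq\sqrt d\,A(t)\mathbb B .
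\end{equation}

Choose $\epsilon\in(0,1]$ with $\EE|X|^\epsilon<\infty$. Since $q(\theta)\le|\theta|^\epsilon\EE|X|^\epsilon$, the body $C_t$ contains a ball of radius $ct^{-1/\epsilon}$. Thus $\det A(t)\ge c^dt^{-d/\epsilon}$.

Fix $s>1$ and put $M_t=A(t)^{-1}A(st)$. From $C_{st}\subseteq C_t$ and \eqref{john} we get $\|M_t\|\le\sqrt d$. Being bounded and definable, $M_t$ converges. Its limit is invertible. Otherwise $\det A(st)/\det A(t)\to0$, so $\det A(s^j)$ would decay faster than every geometric sequence in $j$, contrary to the lower bound.

Consequently $A(st)A(t)^{-1}=M_t^*$ has an invertible limit $G(s)$. By inversion this holds for all $s>0$, and $G(ss')=G(s)G(s')$. The homomorphism $G$ is definable, so it is continuous at some point and hence everywhere. Therefore $G(s)=s^{-E}$ for some matrix $E$, which proves (a).

If $|\theta|<1/\|G(s)^{-1}\|$, then $A(t)\theta=A(st)M_t^{-1}\theta\in C_{st}$ for large $t$. By \eqref{sandwich}, $Q(\theta)\le\kappa/s$. Since $s>1$ is arbitrary, (b) follows. If $|\theta|>\sqrt d$, then $A(t)\theta\notin C_t$, so $Q(\theta)\ge1$. Together with $Q(s\theta)\le s^pQ(\theta)$ for $s\geq 1$, this gives (c).
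\end{proof}

\begin{Pro}
\label{props}
Let $A(t)$ be a $p$-scaling of a full tame $X$, with exponent $E$.
\begin{enumerate}
\item The eigenvalues of $E$, with multiplicity, are $1/\min(\alpha_i,p)$, $1\le i\le d$.
\item $A(t)\to0$, and $\mu_t:=t\,\PP(A(t)X\in\cdot\,)$ converges to a measure $\mu$, possibly zero, with $\mu(s^EB)=s^{-1}\mu(B)$ for all $s>0$ and Borel sets $B$.
\end{enumerate}
\end{Pro}

\begin{proof}
(1) The map $s\mapsto s^{-E}$ is a pointwise limit of a definable family, so it is definable. A nonreal eigenvalue $a+ib$ would make $s^{-a}\sin(b\log s)$ a linear combination of its entries, which o-minimality forbids. Thus the eigenvalues are real. If $E^*\theta=a\theta$ with $\theta\neq 0$, then \eqref{Qscale} reads $Q(s^a\theta)=sQ(\theta)$, and so $a>0$.

The family $B(t)=(A(t)^*)^{-1}$ is regularly varying with index $E^*$. For $\theta\ne0$, Theorem \ref{spectral} gives $b(t):=|B(t)\theta|=t^{a(\theta)+o(1)}$. Since $Q_t\to Q>0$ uniformly on the unit sphere,
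\[
t\,q(\theta/b(t))=Q_t\big(B(t)\theta/b(t)\big)\asymp1 .
\]
By monotonicity, $q(\theta/x)=x^{-1/a(\theta)+o(1)}$ as $x\to\infty$. Now $q(\theta/x)\ge x^{-p}q(\theta)$ for $x\geq 1$, and
\[
\int_0^\infty x^{r-1}q(\theta/x)\,dx=\Big(\frac1r+\frac1{p-r}\Big)\EE|\ip\theta X|^r,\qquad0<r<p .
\]
Hence $1/a(\theta)=\min(\alpha(\theta),p)$. Theorem \ref{spectral} supplies the multiplicities.

(2) Since $Q$ is finite, $q(A(t)^*\theta)\to0$ for every $\theta$, so $A(t)\to0$. Next,
\[
\limsup_{t\to\infty}\mu_t\{|x|>r\}\le\sum_{i=1}^dQ(\sqrt d\,e_i/r).
\]
This bound is finite for $r>0$ and tends to $0$ as $r\to\infty$. By Corollary \ref{limit}, $\int\varphi\,d\mu_t$ converges for every nonnegative, continuous, piecewise linear $\varphi$ with compact support in $\R^d\setminus\{0\}$. These functions determine vague convergence, and the bound prevents mass from escaping to infinity. So $\mu_t$ converges. The scaling identity follows by comparing $\mu_{st}$ with $\mu_t$.
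\end{proof}

\begin{The}
\label{tails}
A tame vector $X$ is fully operator regularly varying if and only if $0<\alpha_1\le\alpha_d<\infty$. In that case the following hold.
\begin{enumerate}
\item Every $p$-scaling with $p>\alpha_d$ satisfies Definition \ref{ORV}, and its exponent has the eigenvalues $1/\alpha_1,\dots,1/\alpha_d$.
\item Suppose that $X$ itself has a definable density $f$, and let $A(t)$ be such a scaling. Outside a closed definable set of dimension less than $d$, the rescaled density $f_t(x)=t f(A(t)^{-1}x)/|\det A(t)|$ converges locally uniformly to a finite function $\lambda(x)\ge0$, and $\mu(dx)=\lambda(x)\,dx$ there.
\end{enumerate}
\end{The}

\begin{proof}
Suppose that $0<\alpha_1\le\alpha_d<\infty$. Then $X$ is full. Take $p>\alpha_d$ and a $p$-scaling, which exists by Proposition \ref{exist}. In view of Proposition \ref{props}, sufficiency and (1) follow once $\mu$ is shown to be full.

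The subspace $\{\theta:\ip\theta x=0\ \mu\text{-a.e.}\}$ is $E^*$-invariant. If it is nonzero, it contains an eigenvector $\theta$ of $E^*$, with eigenvalue $1/\alpha_i$ for some $i$. Then $Q(2\theta)=2^{\alpha_i}Q(\theta)$ by \eqref{Qscale}. On the other hand, $\mu_t\{|\ip\theta x|\ge1/2\}\to0$. So the truncation in $Q_t(\theta)$ and $Q_t(2\theta)$ has no effect in the limit, and $Q(2\theta)=2^pQ(\theta)$. This is impossible, because $0<Q(\theta)<\infty$ and $p>\alpha_i$.

Conversely, assume Definition \ref{ORV} and fix $\theta\ne0$. Write $(A(t)^*)^{-1}\theta=b(t)\eta_t$ with $|\eta_t|=1$. By Theorem \ref{spectral}, $b(t)=t^{a+o(1)}$ with $0<a<\infty$. By fullness and compactness, there are $\delta>0$ and finitely many open balls of positive $\mu$-measure such that every unit vector $\eta$ satisfies $|\ip\eta x|>\delta$ on one of them. Hence, for large $t$,
\[
c\le\mu_t\{|\ip{\eta_t}x|>\delta\}=t\,\PP\big(|\ip\theta X|>\delta b(t)\big)\le C,
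\]
with $c>0$ and $C<\infty$. It follows that $\alpha(\theta)=1/a\in(0,\infty)$.

For (2), the pointwise limit $\lambda=\lim f_t$ exists and is definable. By Fatou's lemma it is finite almost everywhere, so it is finite and continuous on a dense open definable set $U$. For each $k$, the function
\[
T_k(x)=\inf\{T:|f_t(x)-\lambda(x)|\le1/k\text{ for all }t>T\}
\]
is definable on $U$, and therefore locally bounded on a dense open subset. By Baire's theorem, the definable set of $x$ such that $f_t(y)\to\lambda(x)<\infty$ as $(t,y)\to(\infty,x)$ is dense. Its complement has dimension less than $d$, and so does the closure of that complement. Off this closure and the origin, the convergence is locally uniform, which identifies $\mu$ there.
\end{proof}

Taking $p=2$ instead settles the central limit problem, with no restriction on light directions. Recall that $Y$ is operator-stable with exponent $E$ if, for every $k$, the sum of $k$ independent copies of $Y$ has the law of a translate of $k^EY$.

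\begin{The}
\label{sums}
Let $X$ be full and tame. There exist $A_n$ and $c_n$ such that \eqref{CLT} holds with a full limit if and only if $\EE|X|^\epsilon<\infty$ for some $\epsilon>0$. In that case the following hold.
\begin{enumerate}
\item One can take $A_n=A(n)$ for any $2$-scaling $A(t)$.
\item The limit is then operator-stable with an exponent whose eigenvalues are $1/\min(\alpha_i,2)$, $1\le i\le d$.
\item The limit is Gaussian if and only if $\EE|X|^r<\infty$ for all $r\in(0,2)$.
\end{enumerate}
\end{The}

\begin{proof}
Every law attracted to a full operator-stable law has a finite moment of some positive order \cite{HVW}. This gives necessity.

For sufficiency, take a $2$-scaling and the measure $\mu$ of Proposition \ref{props}. Choose $r>0$ with $\mu\{|x|=r\}=0$, and put $\xi_n=A(n)X\,1\{|A(n)X|\le r\}$. For $|\theta|\le1/r$, the quantities
\[
n\,\EE\ip\theta{\xi_n}^2,\qquad\sqrt n\,\EE\ip\theta{\xi_n}_+,\qquad\sqrt n\,\EE\ip\theta{\xi_n}_-
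\]
converge by Corollary \ref{limit}. The first is at most $Q_n(\theta)$, and the others are at most $Q_n(\theta)^{1/2}$, so the limits are finite. By polarization, $n\operatorname{Cov}(\xi_n)$ converges to a matrix $\Sigma$.

We now have $A(n)X\to0$, $\mu_n\to\mu$ and $n\operatorname{Cov}(\xi_n)\to\Sigma$. By the convergence criterion for null arrays \cite[Chapter 15]{Kal}, $A(n)S_n-n\EE\xi_n$ converges to an infinitely divisible $Y$. Its L\'evy measure is $\mu$, and its Gaussian covariance is $\Sigma-\int_{|x|\le r}xx^*\,d\mu$.

Suppose that $\ip\theta Y$ is constant for some $\theta$ with $0<|\theta|\le1/r$. Then $\ip\theta x=0$ $\mu$-a.e.\ and $\theta^*\Sigma\theta=0$. The first fact gives
\[
n\,\EE\ip\theta{\xi_n}^2=Q_n(\theta)-\int_{|x|>r}\min(|\ip\theta x|,1)^2\,d\mu_n\to Q(\theta)>0 .
\]
The second says that the variance of $\sqrt n\ip\theta{\xi_n}$ tends to $0$. Its mean converges, so $\sqrt n\ip\theta{\xi_n}\to c$ in probability, where $c^2=Q(\theta)$. With $\eta_n=\sqrt n\,A(n)^*\theta$, this yields $\ip{\eta_n}X\to c\ne0$ in probability. If a subsequence of $\eta_n$ converges to $\eta$, then $\ip\eta X=c$ almost surely. If $|\eta_n|\to\infty$, then $\ip\eta X=0$ almost surely for a limit point $\eta$ of $\eta_n/|\eta_n|$. Both cases contradict the fullness of $X$. So $Y$ is full, which proves sufficiency and (1).

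Splitting $S_{kn}$ into $k$ blocks and using $A(kn)A(n)^{-1}\to k^{-E}$ shows that $Y$ is operator-stable with exponent $E$. Proposition \ref{props} now gives (2). A full operator-stable law is Gaussian exactly when all eigenvalues of its exponent have real part $1/2$ \cite{Sharpe}. Here this means $\alpha_1\ge2$, which is (3).
\end{proof}

\begin{Exa}
\label{jordan}
Every matrix $E$ with positive real eigenvalues occurs in Theorem \ref{tails}. Let $\PP(R>r)=1/r$ for $r\ge1$, and let $U$ be uniform on $\mathbb B$ and independent of $R$. Then $X=R^EU$ is tame, and
\[
t\,\PP(t^{-E}X\in B)=\int_{1/t}^\infty\PP(s^EU\in B)\,s^{-2}\,ds
\]
increases to a full limiting measure.

Now take $E=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, so that $X=(RU_1,\,R(U_2+U_1\log R))$. The same formula shows that $t^{-E}$ is a $2$-scaling. No coordinatewise normalization in a fixed basis gives a full limit for $S_n$. Indeed, by convergence of types \cite[Section 2.3]{MS01}, any $A_n$ in \eqref{CLT} makes $A_nn^E$, for large $n$, relatively compact among the invertible matrices. But
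\[
n^{E^*}\theta=n(\theta_1+\theta_2\log n,\ \theta_2)
\]
has limiting direction $\pm e_1$ for every fixed $\theta\ne0$. If the rows of $A_n$ had fixed directions, the rows of $A_nn^E$ would become parallel.
\end{Exa}

\begin{Rem}
\begin{enumerate}
\item Tameness cannot be omitted, even for $d=1$. The density proportional to $x^{-2}(2+\sin\log x)$ on $(1,\infty)$ has tail index $1$, but its tail is not regularly varying.
\item By Theorem \ref{tails} (2), the locally uniform convergence assumed in \cite{HR,Li23} is automatic for definable densities with $0<\alpha_1\le\alpha_d<\infty$, under a suitable scaling and off a set of lower dimension. That exceptional set can carry all of $\mu$, as it does for \eqref{simple}.
\item Theorem \ref{sums} applies to $\Psi(X)$ for any definable $\Psi$, provided that $\Psi(X)$ is full and has a finite moment of positive order. It thus gives joint limit laws for finite collections of sample moments.
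\end{enumerate}
\end{Rem}

\section{Explicit scalings for power-type and Liouville distributions}
\label{S4}

A function is \emph{power-constructible} if it is a finite real linear combination of finite products of real powers and logarithms of positive subanalytic functions. Such functions are definable, and they include all subanalytic functions. We say that $X$ is of \emph{power type} if, in Definition \ref{tame}, the density is power-constructible and $\Phi$ is subanalytic. Examples are all vectors with rational densities, and the multivariate $t$ and inverted Dirichlet distributions. We show that the behavior in Example \ref{jordan} cannot occur in this class.

Convergent parametric integrals of power-constructible functions are power-constructible \cite{CCRS}. The same holds with only rational powers allowed \cite{CM}. By Puiseux expansion, a power-constructible function of one variable is, near infinity, a finite sum of terms $x^a(\log x)^kU(x^{-1/N})$, with integers $k\ge0$ and convergent power series $U$. After collecting terms, it is either eventually zero or asymptotic to a single term $cx^a\log^kx$.

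Let $X$ be of power type, and let $W\ge0$ be a subanalytic function of $X$ that is not almost surely zero. For a fixed integer $p\ge2$, we conclude that
\begin{equation}
\label{type}
\EE\min(W/x,1)^p\sim c\,x^{-\gamma}\log^kx,\qquad c>0,\quad k\in\{0,1,2,\dots\}.
\end{equation}
The left side tends to $0$ and is at least a multiple of $x^{-p}$, so $0<\gamma\le p$. Call $(\gamma,k)$ the \emph{type} of $W$, and $b(t)=(t\log^kt)^{1/\gamma}$ its \emph{scale}. Then $t\,\EE\min(sW/b(t),1)^p$ tends to a positive constant times $s^\gamma$.

For full $X$, the type of $\theta\ne0$ is that of $|\ip\theta X|$. Its first entry is $\min(\alpha(\theta),p)$, by the moment formula in the proof of Proposition \ref{props}. A basis $\theta_1,\dots,\theta_d$ is \emph{adapted} if every nonzero $\theta=\sum_i\eta_i\theta_i$ satisfies
\[
q(\theta/x)\asymp\max_{i:\,\eta_i\ne0}q(\theta_i/x).
\]
The sets $\{\theta:q(\theta/x)=O(x^{-\gamma}\log^kx)\}$ form a chain of subspaces, and any basis compatible with this chain is adapted.

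The integrality of $k$ in \eqref{type} restricts the possible tail dependence.

\begin{Lem}
\label{disjoint}
Let $W_1,W_2$ be as in \eqref{type}, with types $(\gamma_1,k_1)$, $(\gamma_2,k_2)$ and scales $b_1,b_2$. If $k_1\ne k_2$, then
\[
t\,\EE\min\big(W_1/b_1(t),\,W_2/b_2(t),\,1\big)^p\to0 .
\]
\end{Lem}

\begin{proof}
The limit exists by Corollary \ref{limit}. Suppose that it is positive. For rational $\beta\in(0,1)$, put $W=W_1^{1-\beta}W_2^\beta$ and $b=b_1^{1-\beta}b_2^\beta=t^u\log^vt$, where
\[
u=\frac{1-\beta}{\gamma_1}+\frac\beta{\gamma_2},\qquad v=\frac{(1-\beta)k_1}{\gamma_1}+\frac{\beta k_2}{\gamma_2}.
\]
Since $W/b$ lies between $W_1/b_1$ and $W_2/b_2$, we have $t\,\EE\min(W/b,1)^p\asymp1$. By \eqref{type}, the type of $W$ must be $(1/u,v/u)$. Thus $v/u$ is an integer for every rational $\beta\in(0,1)$. But $v/u$ moves continuously from $k_1$ to $k_2$, a contradiction.
\end{proof}

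\begin{The}
\label{explicit}
Let $X$ be full and of power type, and let $p\ge2$ be an integer. Then $\alpha_1>0$. For any adapted basis $\theta_1,\dots,\theta_d$, with types $(\gamma_i,k_i)$, the formula
\begin{equation}
\label{diag}
A(t)x=\left(\frac{\ip{\theta_i}x}{(t\log^{k_i}t)^{1/\gamma_i}}\right)_{1\le i\le d}
\end{equation}
defines a $p$-scaling. Moreover, the following hold.
\begin{enumerate}
\item For $p=2$, the suitably centered sums $A(n)S_n$ converge to a full operator-stable law.
\item If $\alpha_d<p$, then \eqref{RV} holds with $\mu$ full, and $\mu\{x_ix_j\ne0\}=0$ whenever $k_i\ne k_j$.
\item If the density in Definition \ref{tame} is subanalytic, then all $\gamma_i$ are rational.
\end{enumerate}
\end{The}

\begin{proof}
Taking $W=|X|$ in \eqref{type} gives $\alpha_1>0$. The family \eqref{diag} is definable, and it satisfies (a) of Definition \ref{scaling} with $E=\operatorname{diag}(1/\gamma_i)$. Each $Q(se_i)$ is a constant times $|s|^{\gamma_i}$, so (b) follows from subadditivity.

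It remains to prove (c). The set $\{Q=0\}$ is a subspace, and it is $E$-invariant by \eqref{Qscale}. If it is nonzero, it contains an eigenvector $\eta$. All indices $i$ with $\eta_i\ne0$ then have the same $\gamma_i=\gamma$. Grouping them by the value of $k_i$, write
\[
\ip\eta{A(t)X}=\sum_k\zeta_k,\qquad\zeta_k=\frac{\ip{\theta^{(k)}}X}{(t\log^kt)^{1/\gamma}},\qquad\theta^{(k)}=\sum_{i:\,k_i=k}\eta_i\theta_i,
\]
and keep only the $k$ with $\theta^{(k)}\ne0$. Since the basis is adapted, $\theta^{(k)}$ has type $(\gamma,k)$. Therefore $t\,\EE\min(|\zeta_k|,1)^p$ has a positive limit. However,
\[
\min(|\zeta_k|,1)\le\min\Big(\Big|\sum_l\zeta_l\Big|,1\Big)+\sum_{l\ne k}\min(|\zeta_k|,|\zeta_l|,1).
\]
Every term on the right has $p$th moment $o(1/t)$, by $Q(\eta)=0$ and Lemma \ref{disjoint}. This contradiction proves (c).

Statements (1) and (2) now follow from Theorems \ref{sums} and \ref{tails} and Lemma \ref{disjoint}. For a subanalytic density only rational powers occur in \eqref{type}, which gives (3).
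\end{proof}

We finish with Liouville-type densities in which every partial sum has its own driving function:
\begin{equation}
\label{GL}
f(x)\propto\prod_{i=1}^dx_i^{a_i-1}\prod_{\emptyset\ne S\subseteq\{1,\dots,d\}}\Big(1+\sum_{i\in S}x_i\Big)^{-\beta_S},\qquad x_1,\dots,x_d>0,
\end{equation}
where $a_i>0$ and $\beta_S\in\R$. For $T\subseteq\{1,\dots,d\}$, put
\[
\delta(T)=\sum_{S:\,S\cap T\ne\emptyset}\beta_S-\sum_{i\in T}a_i .
\]
Let $\tau_i=\min_{T\ni i}\delta(T)$. Let $l_i+1$ be the largest number of sets in a strictly increasing chain whose members all contain $i$ and satisfy $\delta(T)=\tau_i$. The marginal estimate below is an instance of the power counting of Weinberg \cite{Wein}.

\begin{Cor}
\label{liouville}
Suppose that $\delta(T)>0$ for every nonempty $T$. Then \eqref{GL} can be normalized to a probability density, and a vector $X$ with this density has the following properties.
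\begin{enumerate}
\item $X$ is fully operator regularly varying, with the $i$th coordinate divided by $(t\log^{l_i}t)^{1/\tau_i}$.
\item The suitably centered sums converge to a full operator-stable law when the $i$th coordinate is divided by $(n\log^{l_i}n)^{1/\tau_i}$ if $\tau_i<2$, by $(n\log^{l_i+1}n)^{1/2}$ if $\tau_i=2$, and by $n^{1/2}$ if $\tau_i>2$.
\end{enumerate}
\end{Cor}

\begin{proof}
Let $I_0=(0,1]$ and $I_r=(2^{r-1},2^r]$ for $r\geq 1$. Up to constants independent of $m$, the integral of \eqref{GL} over $\prod_iI_{m_i}$ is
\[
2^{\sum_ia_im_i-\sum_S\beta_S\max_{i\in S}m_i}=\prod_{r\ge1}2^{-\delta(\{i:\,m_i\ge r\})}.
\]
The nonempty sets $\{i:m_i\ge r\}$ form a chain $T_1\supsetneq T_2\supsetneq\cdots$ with multiplicities $w_j\ge1$. The vectors $m$ correspond bijectively to such weighted chains. The weight above is $\prod_j2^{-w_j\delta(T_j)}$, and $m_i=\sum_{j:\,i\in T_j}w_j$.

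There are finitely many chains, so the total weight is finite. When we sum subject to $m_i=r$, the sets not containing $i$ contribute convergent geometric series. The other sets contribute a convolution of geometric sequences. The dominant chains give $\PP(X_i\in I_r)\asymp r^{l_i}2^{-r\tau_i}$, and hence $\PP(X_i>x)\asymp x^{-\tau_i}\log^{l_i}x$.

Given the other coordinates and the event $X_i\in I_r$, $r\ge1$, the density of $X_i$ is comparable to the uniform density on $I_r$, with constants independent of the conditioning. So if $\theta_i\ne0$, then $|\ip\theta X|\ge c2^r$ with conditional probability at least $c$, for some $c>0$ depending on $\theta$. With the union bound, this gives
\[
\PP(|\ip\theta X|>x)\asymp\max_{i:\,\theta_i\ne0}\PP(X_i>x).
\]
Integrating these tails shows that the coordinate basis is adapted for every $p$. The type of $e_i$ is $(\tau_i,l_i)$, $(p,l_i+1)$ or $(p,0)$, according as $\tau_i<p$, $\tau_i=p$ or $\tau_i>p$. Apply Theorem \ref{explicit} with $p>\max_i\tau_i$ and with $p=2$.
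\end{proof}

\begin{Rem}
\begin{enumerate}
\item For \eqref{simple}, $\delta(\{1\})=2$ and $\delta(\{2\})=\delta(\{1,2\})=1$. Thus $\tau_1=\tau_2=1$, $l_1=0$ and $l_2=1$. By Theorem \ref{explicit} (2), the limit lives on the axes.
\item If only $S=\{1,\dots,d\}$ occurs in \eqref{GL}, then $X$ is inverted Dirichlet, all $\tau_i$ coincide, and the scaling is scalar. The limits found in \cite{Li23} under nonscalar diagonal scalings are of a different kind from \eqref{RV}, since they give infinite mass to some sets bounded away from the origin.
\end{enumerate}
\end{Rem}

\section{Concluding remarks}
\label{S5}

For tame distributions, full operator regular variation and attraction to a full operator-stable law are decided by which moments are finite. The moments also determine the spectrum of the exponent. A fixed coordinate system suffices for distributions of power type, while Example \ref{jordan} shows that a single logarithm in the map $\Phi$ can force the coordinates to move with the sample size.

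The results do not cover arbitrary regularly varying driving functions, which are allowed in \cite{Li23} and need not be definable. Outside the power type, the scaling is constructed geometrically and no general formula for it is claimed. Section \ref{S3} uses only o-minimality and Proposition \ref{approx}, so its two criteria hold in any o-minimal structure in which that proposition is valid.

\begin{thebibliography}{99}\small

\bibitem{CCRS} R. Cluckers, G. Comte, J.-P. Rolin and T. Servi, Mellin transforms of power-constructible functions. \emph{Adv. Math.} 459 (2024).

\bibitem{CM} R. Cluckers and D. J. Miller, Stability under integration of sums of products of real globally subanalytic functions and their logarithms. \emph{Duke Math. J.} 156 (2011), 311--348.

\bibitem{CLR} G. Comte, J.-M. Lion and J.-P. Rolin, Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.} 44 (2000), 884--888.

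\bibitem{DM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84 (1996), 497--540.

\bibitem{Griffin} P. S. Griffin, Matrix normalized sums of independent identically distributed random vectors. \emph{Ann. Probab.} 14 (1986), 224--246.

\bibitem{HR} L. de Haan and S. Resnick, On regular variation of probability densities. \emph{Stochastic Process. Appl.} 25 (1987), 83--93.

\bibitem{HK80} M. G. Hahn and M. J. Klass, Matrix normalization of sums of random vectors in the domain of attraction of the multivariate normal. \emph{Ann. Probab.} 8 (1980), 262--280.

\bibitem{HK85} M. G. Hahn and M. J. Klass, Affine normability of partial sums of i.i.d.\ random vectors: a characterization. \emph{Z. Wahrsch. Verw. Gebiete} 69 (1985), 479--505.

\bibitem{HVW} W. N. Hudson, J. A. Veeh and D. C. Weiner, Moments of distributions attracted to operator-stable laws. \emph{J. Multivariate Anal.} 24 (1988), 1--10.

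\bibitem{John} F. John, Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant}, Interscience, 1948, 187--204.

\bibitem{Kal} O. Kallenberg, \emph{Foundations of Modern Probability}, 2nd ed. Springer, 2002.

\bibitem{KM} M. Karpinski and A. Macintyre, Approximating volumes and integrals in o-minimal and $p$-minimal theories. CS-Report 85174, Universit\"at Bonn, 1997.

\bibitem{Li23} H. Li, Operator regular variation of multivariate Liouville distributions. arXiv:2307.03316 (2023).

\bibitem{Li25} H. Li, Operator tail densities of multivariate copulas. arXiv:2512.19023 (2025).

\bibitem{LMS} J.-M. Lion, C. Miller and P. Speissegger, Differential equations over polynomially bounded o-minimal structures. \emph{Proc. Amer. Math. Soc.} 131 (2003), 175--183.

\bibitem{LS} J.-M. Lion and P. Speissegger, The theorem of the complement for nested subpfaffian sets. \emph{Duke Math. J.} 155 (2010), 35--90; arXiv:math/0602196.

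\bibitem{M93} M. M. Meerschaert, Regular variation and generalized domains of attraction in $\R^k$. \emph{Statist. Probab. Lett.} 18 (1993), 233--239.

\bibitem{MS01} M. M. Meerschaert and H.-P. Scheffler, \emph{Limit Distributions for Sums of Independent Random Vectors}. Wiley, 2001.

\bibitem{Ros} M. Rosenlicht, The rank of a Hardy field. \emph{Trans. Amer. Math. Soc.} 280 (1983), 659--671.

\bibitem{Sharpe} M. Sharpe, Operator-stable probability distributions on vector groups. \emph{Trans. Amer. Math. Soc.} 136 (1969), 51--65.

\bibitem{Sp} P. Speissegger, The Pfaffian closure of an o-minimal structure. \emph{J. Reine Angew. Math.} 508 (1999), 189--211.

\bibitem{Wein} S. Weinberg, High-energy behavior in quantum field theory. \emph{Phys. Rev.} 118 (1960), 838--849.

\end{thebibliography}
\end{document}
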